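\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}

\title{Functional Generalized Empirical Likelihood Beyond Hilbert Spaces:\\ Efficiency for General Instrument Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Functional generalized empirical likelihood (FGEL) estimates a parameter from infinitely many moment restrictions by maximizing over a penalized space of instrument functions. Its efficiency theorem is stated for Hilbert spaces and regularization of order $n^{-\xi}$ with $\xi<1/2$, and the proof uses a boundedly invertible covariance operator. We remove both the inner product and the invertibility. Over every normed space with a Donsker unit ball, FGEL is efficient and satisfies Wilks' theorem, provided the regularization vanishes no faster than a rate that we identify. The optimal instrument need not be smooth. Under an entropy condition the rate is polynomial, and for networks and tree ensembles its exponent does not depend on the dimension. For Hilbert norms we obtain all $\xi\le 1/2$, and all $\xi<1$ for Gaussian kernels. Two counterexamples mark the limits of the theory: $n^{-1/2}$ is the exact boundary over all Hilbert norms, and no rate, however slow, works for all norms at once.
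\end{abstract}

\section{Introduction}

Conditional moment restrictions describe instrumental variable regression and many other structural models. They are equivalent to infinitely many unconditional restrictions, one for each instrument function. \citet{KZMS} extended generalized empirical likelihood (GEL) to this setting. Their FGEL estimator solves a minimax problem in which an adversary picks an instrument $h$ and pays a penalty $\frac{\lambda_n}{2}\|h\|^2$. Their main theorems state that the estimator is consistent and asymptotically normal and attains the efficiency bound of \citet{Cham}.

These theorems require $\|\cdot\|$ to be a Hilbert norm, as do those for the related estimators of \citet{BK} and \citet{KNSZ}. The natural norms for networks, tree ensembles and H\"older functions are not of this kind. The obstacle is more than technical. With a Hilbert norm, the adversary's response is nearly linear in the sampling noise, so it is nearly unbiased in every direction. With a general norm the response is nonlinear. Its effective dimension diverges as $\lambda_n\to0$, and it can acquire a bias large enough to destroy $\sqrt n$-consistency.

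\paragraph{Our contributions}
First, we prove efficiency and a Wilks theorem for FGEL over general normed spaces, with no invertibility condition on the covariance operator and no smoothness condition on the optimal instrument (Theorem~\ref{th:main}). The proof replaces linearity by the convexity and symmetry of the norm. Second, we give explicit ranges of $\lambda_n$ for kernels, networks, trees and H\"older spaces. For kernels they extend the known range. Third, we show that the distinction between Hilbert and other norms cannot be removed: for any prescribed $\lambda_n\to0$ with $\lambda_n\ge n^{-1/4}$, FGEL can fail to be $\sqrt n$-consistent under a norm that is equivalent to a Hilbert norm (Theorem~\ref{th:neg}).

Section~\ref{sec:back} recalls the estimator. Section~\ref{sec:main} contains the positive results and Section~\ref{sec:neg} the counterexamples. Section~\ref{sec:rel} discusses related work. Proofs are in the appendix.

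\section{Estimation with Functional Moment Restrictions}\label{sec:back}

Let $W_1,\dots,W_n$ be i.i.d.\ copies of $W=(X,Z)\sim P$. We write $P_n$ for the sample average, and $\|\cdot\|_2$ and $\|\cdot\|_n$ for the norms of $L^2(P)$ and $L^2(P_n)$. The abbreviation w.p.a.1 means ``with probability approaching one''.

\paragraph{Moment functionals}
Let $(\cH,\|\cdot\|)$ be a real normed space, not necessarily complete, with unit ball $\cH_1$ and dual norm $\|\cdot\|_*$. A moment functional is a map $\Psi(w;\theta)\in\cH^*$, $\theta\in\Theta\subset\R^p$. Write $\Psi_\theta h$ for the function $w\mapsto\Psi(w;\theta)(h)$, and $\Psi_0=\Psi_{\theta_0}$. The true parameter satisfies $E[\Psi_0h]=0$ for all $h\in\cH$. The conditional restriction $E[\psi(X;\theta_0)\mid Z]=0$, with $\psi\in\R^m$, corresponds to
\begin{equation}\label{eq:cmr}
\Psi(W;\theta)(h)=\psi(X;\theta)^\top h(Z).
\end{equation}
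We assume throughout that suprema over $\cH$ reduce to countable suprema, as they do for separable $\cH$ and in all our examples.

\paragraph{Functional GEL}
Let $\phi:\R\to[-\infty,\infty)$ be concave, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(0)=-1$. Any GEL function with $\phi'(0)\ne0$ and $\phi''(0)<0$ takes this form after passing to $a\phi(bv)+c$, which only multiplies $\lambda$ by a constant. Examples are $v-v^2/2$, $\log(1+v)$ and $1-e^{-v}$. The profile objective is
\[
R_\lambda(\theta)=\sup_{h\in\cH}\Big\{P_n\phi(\Psi_\theta h)-\frac\lambda2\|h\|^2\Big\}.
\]
Given deterministic $\lambda_n\in(0,1]$, an FGEL estimator is any $\hat\theta$ with $R_{\lambda_n}(\hat\theta)\le\inf_\Theta R_{\lambda_n}+o_p(1/n)$.

\paragraph{Known guarantees}
\citet{KZMS} take $\cH$ to be a Hilbert space and $\lambda_n$ of order $n^{-\xi}$, $0<\xi<1/2$. Their proofs use that the spectrum of $\Omega_0=E[\Psi_0\otimes\Psi_0]$ is bounded away from zero. Since $\tr\Omega_0=E\|\Psi_0\|_*^2<\infty$, this is possible only in finite dimension. We therefore give a proof that does not rely on theirs, in the Hilbert case as well.

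\section{FGEL over Normed Instrument Spaces}\label{sec:main}

\subsection{Setting}

Let $\dot\Psi=\nabla_\theta\Psi(\cdot\,;\theta_0)$, so that $\dot\Psi h$ takes values in $\R^p$.

\begin{assumption}\label{as}
a) $\Theta$ is compact, $\theta_0$ is an interior point, and it is the only $\theta$ with $E[\Psi_\theta h]=0$ for all $h$.
b) $\theta\mapsto\Psi(w;\theta)$ is continuous and $\|\Psi(w;\theta)\|_*\le B$.
c) This map is continuously differentiable on a closed ball $\bar\Theta$ around $\theta_0$, and $b(W)=\sup_{\bar\Theta}\|\nabla_\theta\Psi(W;\theta)\|_*$ is square integrable.
d) $\phi$ is twice continuously differentiable on some interval $[-v_0,v_0]$.
e) The classes $\{\Psi_0h:h\in\cH_1\}$ and $\{\dot\Psi_jh:h\in\cH_1\}$, $j\le p$, are $P$-Donsker.
f) There is $s=(s_1,\dots,s_p)^\top$, with each $s_j$ in the $L^2(P)$-closure of $\{\Psi_0h:h\in\cH\}$, such that
\[
E[\dot\Psi h]=E[s\,\Psi_0h]\quad\text{for all }h\in\cH,
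\]
and $\cI=E[ss^\top]$ is non-singular.
\end{assumption}

Condition f) says that the information $\cI$ is finite and non-singular; $-s$ is the efficient score. Condition e) is automatic in a separable Hilbert space, by the central limit theorem there.

Put
\[
\sigma(h)=\|\Psi_0h\|_2,\qquad |h|_\lambda^2=\sigma(h)^2+\lambda\|h\|^2,\qquad S_n(h)=\sqrt n\,P_n\Psi_0h,
\]
and let $|\cdot|_{\lambda,*}$ be the norm dual to $|\cdot|_\lambda$. The effective dimension and the degree of ill-posedness are
\[
K_n=1+E|S_n|^2_{\lambda_n,*},\qquad d_n=1\vee\sup_{h\ne0}\frac{\|h\|}{|h|_{\lambda_n}}\le\lambda_n^{-1/2}.
\]
Lemma~\ref{lem:K} shows that $K_n=o(1/\lambda_n)$ whenever $\lambda_n\to0$.

Let $\omega_n^\phi$ and $m_n(w)$ be the moduli of continuity at scale $n^{-1/2}$ of $\phi''$ on $[-v_0,v_0]$ and of $\nabla_\theta\Psi(w;\cdot)$ on $\bar\Theta$. Set
\[
\omega_n=n^{-1/2}+\omega_n^\phi+E[m_n(W)].
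\]
Then $\omega_n\to0$ by dominated convergence. We speak of the \emph{Lipschitz case} when $\omega_n=O(n^{-1/2})$. This holds for the three functions $\phi$ above if $\nabla_\theta\Psi$ is Lipschitz in $\theta$ with an integrable constant.

The main theorem uses three further notions.
\begin{itemize}
\item The approximation error of the score is $e_n=\sum_j\inf_{h}\{\|s_j-\Psi_0h\|_2^2+\lambda_n\|h\|^2\}$.
\item The bounded Lipschitz distance in $\ell^\infty(\cH_1)$ between $S_n$ and its Gaussian limit is $\beta_n$. By e), $\beta_n\to0$.
\item A symmetric set $\cA\subset\cH$ \emph{generates the norm} if $\|h\|$ is the infimum of $\sum_kw_k$ over finite representations $h=\sum_kw_ka_k$ with $w_k\ge0$ and $a_k\in\cA$. The unit ball always does.
\end{itemize}

\subsection{Asymptotic Properties}

\begin{theorem}[Asymptotic normality and Wilks' theorem]\label{th:main}
Let Assumption~\ref{as} hold, and suppose that
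\begin{equation}\label{eq:rate}
\lambda_n\to0,\qquad \eta_n:=\omega_nd_n\sqrt{K_n}\to0.
\end{equation}
Assume any one of the following.
\begin{enumerate}
\item[(i)] $\cH$ is a separable Hilbert space.
\item[(ii)] $K_ne_n\to0$, $\|\dot\Psi\|_*$ is bounded, and $\|\dot\Psi h\|_2\le C\sigma(h)$ for all $h$.
\item[(iii)] $\omega_n=O(\lambda_n^2)$ and $\beta_n=o(\lambda_n)$.
\item[(iv)] $\omega_n=O(\lambda_n^2)$, the norm is generated by a set $\cA$ whose bracketing numbers satisfy
\[
\log N_{[\,]}\big(\delta,\{\Psi_0a:a\in\cA\},L^2(P)\big)\le C\delta^{-2\gamma}\qquad(0<\delta\le1)
\]
for some $\gamma\in(0,1)$, and $\lambda_n\ge n^{-\xi}$ for some $\xi<(1-\gamma)/(6+14\gamma)$.
\end{enumerate}
Then
\[
\sqrt n(\hat\theta-\theta_0)=-\cI^{-1}\sqrt n\,P_ns+o_p(1)\overset d\to N(0,\cI^{-1}),
\qquad
2n\{R_{\lambda_n}(\theta_0)-R_{\lambda_n}(\hat\theta)\}\overset d\to\chi^2_p.
\]
\end{theorem}

Since $\eta_n=o(\omega_n/\lambda_n)$, the condition on $\eta_n$ is automatic in (iii) and (iv). In the Lipschitz case it holds if $K_n=o(n\lambda_n)$, and in particular if $\lambda_n\ge cn^{-1/2}$. Case (iii) restricts neither the norm nor the score, so it has the following immediate consequence.

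\begin{corollary}[Every norm]\label{cor:all}
Under Assumption~\ref{as} alone, the conclusions of Theorem~\ref{th:main} hold for every $\lambda_n\to0$ with $\lambda_n\ge\sqrt{\beta_n}+\sqrt{\omega_n}$.
\end{corollary}

\begin{remark}
If $\cH$ is a Hilbert space and $\Omega_0$ has a bounded inverse, then $K_n$ and $d_n$ are bounded and $s=\Psi_0(\Omega_0^{-1}E\dot\Psi)$. Case (i) then gives the limit law for $\hat\theta$ of \citet{KZMS}, under their smoothness assumptions and for every $\lambda_n\to0$.
\end{remark}

\subsection{Conditional Moment Restrictions}

Let $V_0(Z)=E[\psi\psi^\top\mid Z]$ and $D(Z)=E[\nabla_\theta\psi\mid Z]\in\R^{m\times p}$, both evaluated at $\theta_0$.

\begin{theorem}[Efficiency]\label{th:cmr}
Let $\cH$ be dense in $L^2(P_Z;\R^m)$, with $\sup_z|h(z)|\le C\|h\|$. Let $\Theta$ be compact, and let $\theta_0\in\operatorname{int}\Theta$ be the only solution of $E[\psi(X;\theta)\mid Z]=0$. Suppose that $\psi$ satisfies b) and c), that $V_0(Z)$ is a.s.\ invertible, and that $E[D^\top V_0^{-1}D]$ is finite and non-singular. Then \eqref{eq:cmr} satisfies a)--c) and f), with
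\[
s=D^\top V_0^{-1}\psi(X;\theta_0),\qquad \cI=E[D^\top V_0^{-1}D].
\]
Hence, under the remaining conditions of Theorem~\ref{th:main}, FGEL attains the bound of \citet{Cham}.
\end{theorem}

The optimal instrument $V_0^{-1}D$ may be discontinuous and unbounded. The matrix $D(Z)$ need not have rank $p$, so $m<p$ is allowed. For the rest of this section we assume the hypotheses of Theorem~\ref{th:cmr} on the model, condition d) and the Lipschitz case, and we take $\lambda_n=n^{-\xi}$.

\subsection{Kernel Instruments}

\begin{corollary}\label{cor:ker}
Let $\cH$ be the direct sum of $m$ separable reproducing kernel Hilbert spaces with bounded kernels, each dense in $L^2(P_Z)$. Then FGEL is efficient and satisfies Wilks' theorem for $0<\xi\le1/2$. If the kernel integral operators have eigenvalues $O(j^{-a})$ with $a>1$, this holds for $0<\xi<a/(a+1)$. For Gaussian kernels on a bounded subset of $\R^q$ it holds for $0<\xi<1$.
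\end{corollary}

\subsection{Other Instrument Classes}

Let $Z\in[0,1]^q$. Consider the following spaces.
\begin{itemize}
\item \emph{H\"older functions:} $\cH=C^\alpha([0,1]^q;\R^m)$ with $\alpha>q/2$.
\item \emph{Tree ensembles:} the norm is generated by indicators of half-open rectangles, multiplied by signed coordinate vectors of $\R^m$.
\item \emph{Networks:} the norm is generated by the units $z\mapsto c\,(b^\top(z,1))_+$ with $|b|=|c|=1$. One may add any symmetric bounded family that is Lipschitz, in supremum norm, in a compact Euclidean parameter. Deep subnetworks of fixed architecture with bounded weights are an example.
\end{itemize}

\begin{corollary}\label{cor:other}
FGEL is efficient and satisfies Wilks' theorem for $0<\xi<(2\alpha-q)/(12\alpha+14q)$ with H\"older instruments. With tree ensembles or networks the same holds for $0<\xi<1/6$, in every dimension $q$.

Suppose in addition that $\nabla_\theta\psi(\cdot\,;\theta_0)$ and $V_0^{-1}$ are bounded, and that the columns of $V_0^{-1}D$ are $L^2$-limits of bounded sequences in $\cH$. Then in all three cases the range is $0<\xi\le1/2$.
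\end{corollary}

For the ReLU units, $R_\lambda$ equals the supremum over networks $\sum_{k\le N}c_k(b_k^\top(z,1))_+$ of any width $N\ge n$, with $\|h\|$ replaced by the weight decay $\frac12\sum_k(|b_k|^2+|c_k|^2)$. This differs from the Neural FGEL of \citet{KZMS}, which penalizes the outputs $h(Z_i)$. Once a network can interpolate, the output-penalized objective separates over the observations and no longer depends on the $Z_i$.

\section{Counterexamples}\label{sec:neg}

\begin{theorem}\label{th:neg}
Let $\phi(v)=v-v^2/2$ and $\lambda_n\to0$. In each of the following situations there is a model with $p=1$, satisfying Assumption~\ref{as} in the Lipschitz case, whose exact FGEL estimator has $\sqrt n|\hat\theta-\theta_0|\to\infty$ in probability along a subsequence.
\begin{enumerate}
\item[(a)] $\liminf\sqrt n\lambda_n=0$. The space can be taken to be a Hilbert space, with $s=\Psi_0h$ for some $h\in\cH$.
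\item[(b)] $\lambda_n\ge n^{-1/4}$. The space can be taken to be $\ell^2$, with a norm satisfying $\|h\|_{\ell^2}\le\|h\|\le\sqrt3\|h\|_{\ell^2}$.
\end{enumerate}
\end{theorem}

By part (a) and Theorem~\ref{th:main}(i), for this $\phi$ a sequence $\lambda_n\to0$ gives efficiency in all Hilbert models in the Lipschitz case \emph{if and only if} $\liminf\sqrt n\lambda_n>0$. In part (b), condition \eqref{eq:rate} holds and $\omega_n=O(\lambda_n^2)$. So the alternatives (i)--(iv) cannot simply be deleted, and the lower bound in Corollary~\ref{cor:all} must depend on the model.

\section{Related Work}\label{sec:rel}

\citet{NS} analyze GEL with finitely many moments. Our preliminary rate (Lemma~\ref{lem:pre}) adapts their argument, and Theorem~\ref{th:neg}(a) exploits the third-moment bias that they describe. \citet{DIN} let the number of moments grow, under conditions that keep it $o(\sqrt n)$. Continua of moments in Hilbert spaces are treated by \citet{CF}, \citet{Chausse} and \citet{CK}.

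The closest results are those of \citet{KZMS}, whose conditional versions are due to \citet{KNSZ}, and those of \citet{BK}. The latter prove efficiency of a two-step estimator for smooth universal kernels, bounded $V_0^{-1}$ and regularization of larger order than $n^{-1/2}$. Their theory for networks uses a kernel regularizer. \citet{Metzger} studies adversarial estimators over neural sieves under smoothness assumptions. Efficiency can also be reached by estimating the optimal instrument separately \citep{Newey90}, for instance in a Newton step from a kernel minimum distance estimator \citep{LLS}. Our question is whether the minimax estimator reaches it by itself.

Several tools are borrowed. Shifting a penalized maximizer along a least favourable direction is standard \citep{Shen}. In a Hilbert space, $K_n-1$ is the effective dimension of \citet{CDV}. Gaussian concentration for convex penalized least squares is used by \citet{BT}. Lindeberg's method for smooth functions and the entropic smoothing of maxima appear in \citet{Chat} and \citet{CCK}. For the link between weight decay and generated norms, see \citet{NTS} and \citet{Bach}.

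\section{Conclusion}

FGEL needs neither an inner product nor an invertible covariance operator to be efficient. The geometry of the norm determines how fast the regularization may vanish. The boundary $n^{-1/2}$ is sharp over all Hilbert models, but we do not claim that the exponent in case (iv) is sharp. In particular, the range $1/6\le\xi\le1/2$ remains open for networks and trees with a rough optimal instrument. Our results concern $\hat\theta$ and the profile objective at a global optimum. They do not address the law of the maximizing instrument or the convergence of training algorithms.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We drop the index $n$ from $\lambda,K,d,\omega,\eta$. Constants $C$ may change from line to line. An expectation such as $E[r\Psi_0f]$ integrates over a fresh copy of $W$, with $f$ held fixed. We use the following facts from \citet{VW} and, for the contraction inequality, \citet[Theorem~4.12]{LT}.

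\begin{enumerate}
\item[(F1)] The empirical process of a Donsker class is asymptotically equicontinuous. It converges in bounded Lipschitz distance to a tight Gaussian process with continuous paths for the standard deviation metric. Classes with a finite $L^2$ bracketing integral are Donsker. So are convex hulls of Donsker classes and squares of uniformly bounded Donsker classes.
\item[(F2)] (Symmetrization and contraction.) If the functions $f\in\mathcal F$ are centered, and $g(w,\cdot)$ is $c$-Lipschitz with $g(w,0)=0$, then $E\sup_f|(P_n-P)g(\cdot,f(\cdot))|\le8c\,E\sup_f|P_nf|$.
\item[(F3)] (Lemma~3.4.2 there.) If $\mathcal F$ is uniformly bounded, has $L^2$ bracketing entropy $O(\epsilon^{-2\gamma})$ with $\gamma<1$, and $\sup_f\|f\|_2\le\delta\le1$, then $E\sup_f\sqrt n|(P_n-P)f|\le C(\delta^{1-\gamma}+\delta^{-2\gamma}/\sqrt n)$.
\end{enumerate}

\begin{lemma}\label{lem:K}
Let Assumption~\ref{as} hold and $\lambda\to0$. Then $\lambda K\to0$ and $K/\sqrt n\le\omega K\le C\eta$. Moreover, for any deterministic sequence $g\in\cH$,
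\[
\sup_{|h|_\lambda\le1}|(P_n-P)(\Psi_0h)^2|=O_p(\eta),\qquad
\sup_{|h|_\lambda\le1}|(P_n-P)(\Psi_0h\,\Psi_0g)|=O_p\big(\|g\|\sqrt{K/n}\big).
\]
\end{lemma}

\begin{proof}
The sequence $\|S_n\|_*$ is tight. By the bounded differences inequality it is uniformly sub-Gaussian about its mean, so all its moments are bounded. Since $|S_n|_{\lambda,*}\le d\|S_n\|_*$, we get $K\le Cd^2$ and hence $\omega K\le C\eta$. Next,
\[
\sqrt\lambda\,|S_n|_{\lambda,*}\le\sup\{S_n(h):\|h\|\le1,\ \sigma(h)\le\sqrt\lambda\}.
\]
The right side tends to zero in probability by (F1), and in $L^2$ by uniform integrability. Thus $\lambda K\to0$. The last two bounds follow from (F2), with $c=2Bd$ and $c=B\|g\|$.
\end{proof}

Let $\kappa(u)=\sqrt n\{\phi'(u/\sqrt n)-1\}+u$. Moduli of continuity on convex sets are subadditive, so $|\phi''(v)+1|\le\omega(1+\sqrt n|v|)$ for $|v|\le v_0$. For $|u|\le v_0\sqrt n$ this gives
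\begin{equation}\label{eq:phi}
|\kappa(u)|\le\omega|u|(1+|u|),\qquad
\big|n\phi(u/\sqrt n)-\sqrt n\,u+u^2/2\big|\le\omega u^2(1+|u|).
\end{equation}

\subsection{Reduction of Theorem~\ref{th:main} to a Stability Property}

In this subsection we use only Assumption~\ref{as} and \eqref{eq:rate}. Put $\theta_t=\theta_0+t/\sqrt n$ and
\[
G_n(t,f)=nP_n\phi(\Psi_{\theta_t}f/\sqrt n)-\tfrac\lambda2\|f\|^2,\qquad Q_n(t)=\sup_fG_n(t,f)=nR_\lambda(\theta_t).
\]
Write $G_n(f)=G_n(0,f)$ and $\cB_M=\{f:|f|_\lambda\le M\sqrt K\}$. On $\cB_M$ we have $\|f\|\le Md\sqrt K$, so all arguments of $\phi$ are $O(\eta)$, uniformly. By Lemma~\ref{lem:K}, w.p.a.1,
\begin{equation}\label{eq:conc}
D^2G_n(f)[h,h]\le-\tfrac12|h|_\lambda^2\qquad(f\in\cB_M,\ h\in\cH).
\end{equation}

Choose deterministic $g_n\in\cH^p$ such that $r_n=s-\Psi_0g_n$ and $\alpha_n=1+\sum_j\|g_{nj}\|$ satisfy
\begin{equation}\label{eq:g}
\|r_n\|_2\to0,\qquad\alpha_n\big(\omega K+\sqrt{\lambda K}\big)\to0.
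\end{equation}
This is possible by f) and Lemma~\ref{lem:K}, by letting $\alpha_n$ grow slowly. For any such choice $|g_{nj}|_\lambda$ is bounded, so $\alpha_n\le Cd$. Define $\zeta_n=\sqrt nP_ns$ and
\[
q_n(t)=t^\top\zeta_n+\tfrac12t^\top\cI t,\qquad
\Delta_n(f)=|E[r_n\Psi_0f]|+\sqrt{K/n}\,\|\dot\Psi f\|_n.
\]
The two terms of the seminorm $\Delta_n$ are at most $\|r_n\|_2|f|_\lambda$ and $O_p(\eta)|f|_\lambda$. In particular,
\begin{equation}\label{eq:Delta}
\Delta_n(f)\le o_p(1)\,|f|_\lambda\quad\text{uniformly in }f.
\end{equation}

\begin{lemma}[Shift]\label{lem:shift}
For each $M$, uniformly over $f\in\cB_M$ and $|t|\le M\sqrt K$,
\[
\big|G_n(t,f+t^\top g_n)-G_n(f)-q_n(t)\big|\le C|t|\Delta_n(f)+o_p(1)(1+|t|^2).
\]
\end{lemma}

\begin{proof}
Let $f'=f+t^\top g_n$, so that $\|f'\|\le Cd\sqrt K$. Write $\Psi_{\theta_t}f'=u+v+z$, where
\[
u=\Psi_0f,\qquad v=t^\top(s-r_n),\qquad z=(\Psi_{\theta_t}-\Psi_0)f'=n^{-1/2}t^\top\dot\Psi f'+z'.
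\]
We have $|u|\le Cd\sqrt K$ and $|v|\le B\alpha_n|t|$, and w.p.a.1 $\|u\|_n\le2M\sqrt K$. By c),
\[
\|z\|_n=O_p(\eta)|t|,\qquad \sqrt nP_n|z'|\le|t|(1+|t|)\|f'\|P_nm_n=O_p(\eta)(1+|t|^2).
\]

The penalty changes by at most $\lambda\|f\|\alpha_n|t|+\lambda\alpha_n^2|t|^2$. This is $o(1)(1+|t|^2)$ by \eqref{eq:g}, because $\lambda\|f\|\le M\sqrt{\lambda K}$. By Taylor's theorem, the remaining part of $G_n(t,f')-G_n(f)$ is
\[
\sqrt nP_n(v+z)+P_n[(\kappa(u)-u)(v+z)]-\tfrac12(1+o(1))\|v+z\|_n^2.
\]
We evaluate these terms, writing $\simeq$ for equality up to $o_p(1)(1+|t|^2)$.

Since $r_n$ is centered and $\|r_n\|_2\to0$, we have $\sqrt nP_nv\simeq t^\top\zeta_n$ and $\|v+z\|_n^2\simeq t^\top\cI t$. By e), $(P_n-P)\dot\Psi f'=O_p(\eta)$. Hence, by f),
\[
\sqrt nP_nz\simeq t^\top E[s(u+v)]\simeq t^\top E[su]+t^\top\cI t.
\]
By Lemma~\ref{lem:K} and \eqref{eq:phi}, both $(P_n-P)(uv)$ and $P_n[\kappa(u)v]$ are $O_p(\omega K\alpha_n)|t|$. Thus $P_n[(\kappa(u)-u)v]\simeq-E[uv]$.

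Finally, $|\kappa(u)|\le C\eta|u|$, so eventually $|P_n[(\kappa(u)-u)z]|\le2P_n|uz|$. Moreover,
\begin{align*}
P_n|uz|&\le n^{-1/2}|t|\,\|u\|_n\big(\|\dot\Psi f\|_n+\|b\|_n\alpha_n|t|\big)+\max_i|u(W_i)|\,P_n|z'|\\
&\le C|t|\Delta_n(f)+O_p(\eta)(1+|t|^2).
\end{align*}
Summing, and using $t^\top E[su]-E[uv]=t^\top E[r_nu]$, proves the claim.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $M\ge\max(T,1)$. With probability at least $1-64/M^2-o(1)$,
\[
Q_n(t)=\sup_{f\in\cB_M}G_n(t,f+t^\top g_n)\quad\text{for all }|t|\le T.
\]
Moreover, $Q_n(0)=O_p(K)$.
\end{lemma}

\begin{proof}
By \eqref{eq:conc}, $G_n(f)\le S_n(f)-|f|_\lambda^2/4$ on $\cB_M$. The event $|S_n|_{\lambda,*}\le M\sqrt K/8$ has probability at least $1-64/M^2$. On it, $G_n\le-M^2K/8$ on the boundary of $\cB_M$.

By Lemma~\ref{lem:shift} and \eqref{eq:Delta}, the concave function $f\mapsto G_n(t,f+t^\top g_n)-q_n(t)$ is then at most $-M^2K/8+o_p(\sqrt K)$ on that boundary. At $f=0$ it is $o_p(1)$. Concavity gives the first claim. The second follows from $S_n(f)-|f|_\lambda^2/4\le|S_n|^2_{\lambda,*}$.
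\end{proof}

\begin{lemma}[Preliminary rate]\label{lem:pre}
$|\hat\theta-\theta_0|=O_p(\sqrt{K/n})$.
\end{lemma}

\begin{proof}
By f), there are $h_1,\dots,h_p$ for which the matrix $(E[\dot\Psi h_l])_l$ is close to $\cI$, hence non-singular. So $\theta_0$ is an isolated zero of these $p$ moments. By a) and compactness we can add finitely many $h_l$ so that $\mu(\theta)=(E[\Psi_\theta h_l])_l$ vanishes only at $\theta_0$.

Let $\hat\mu$ be the sample version of $\mu$; it is uniformly bounded. Insert $h=\epsilon\sum_l\hat\mu_l(\theta)h_l$, with a small constant $\epsilon>0$, in the definition of $R_\lambda$. Since $\phi(v)\ge v-Cv^2$ near zero, we get $R_\lambda(\theta)\ge c|\hat\mu(\theta)|^2$ for all $\theta$. Lemma~\ref{lem:loc} now gives $|\hat\mu(\hat\theta)|^2=O_p(K/n)$.

The uniform law of large numbers for $\hat\mu$ yields consistency. The same law for its Jacobian yields $|\hat\theta-\theta_0|\le C|\hat\mu(\hat\theta)-\hat\mu(\theta_0)|$ w.p.a.1, and $\hat\mu(\theta_0)=O_p(n^{-1/2})$.
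\end{proof}

\begin{proposition}\label{prop:red}
The conclusions of Theorem~\ref{th:main} hold if, for all constants $M$ and $C$,
\begin{equation}\label{eq:stab}
\sup_{f\in\cB_M}\{G_n(f)+C\Delta_n(f)\}\le Q_n(0)+o_p(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $\hat t=\sqrt n(\hat\theta-\theta_0)$ and $t^*=-\cI^{-1}\zeta_n=O_p(1)$. Lemmas~\ref{lem:shift} and \ref{lem:loc} with \eqref{eq:stab} give
\[
Q_n(t^*)\le Q_n(0)+q_n(t^*)+o_p(1).
\]
For large $M$, outside an event of arbitrarily small limiting probability, $|\hat t|\le M\sqrt K$ and some $\hat f\in\cB_M$ has $G_n(\hat f)\ge Q_n(0)-1/n$. Then \eqref{eq:stab} forces $\Delta_n(\hat f)=o_p(1)$. Lemma~\ref{lem:shift} at $\hat f$ gives
\[
Q_n(\hat t)\ge Q_n(0)+q_n(\hat t)-o_p(1)(1+|\hat t|^2).
\]
Now $Q_n(\hat t)\le Q_n(t^*)+o_p(1)$ and $q_n(\hat t)-q_n(t^*)=\frac12(\hat t-t^*)^\top\cI(\hat t-t^*)$. Therefore $\hat t=t^*+o_p(1)$ and $2\{Q_n(0)-Q_n(\hat t)\}=\zeta_n^\top\cI^{-1}\zeta_n+o_p(1)$. Finally, $\zeta_n\overset d\to N(0,\cI)$.
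\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We verify \eqref{eq:stab} in each case.

\subsubsection{Case (i): Hilbert norms}

Identify $\cH^*$ with $\cH$ and put
\[
x_i=(\Omega_0+\lambda)^{-1/2}\Psi(W_i;\theta_0),\qquad y=n^{-1/2}\sum_ix_i,\qquad \tilde f=(\Omega_0+\lambda)^{-1/2}y.
\]
Let $\Sigma=E[x\otimes x]\preceq I$ and $\hat\Sigma=P_n[x\otimes x]$. Then $\|x_i\|\le Bd$, $E\|x_i\|^2=K-1$ and $|\tilde f|_\lambda=\|y\|=O_p(\sqrt K)$. It suffices to prove \eqref{eq:stab} for large $M$, so we may work on the event $\tilde f\in\cB_M$. Eventually $d^2\le n$. By Lemma~\ref{lem:K}, $\|\hat\Sigma\|\le2$ w.p.a.1, and then
\begin{equation}\label{eq:bessel}
\|P_n[xv]\|\le\sqrt2\,\|v\|_n\quad\text{for every }v\in\R^n.
\end{equation}

Let $u_i=(\Psi_0\tilde f)(W_i)=\langle x_i,y\rangle$. Separate the term $n^{-1/2}\|x_1\|^2$ from $u_1$ and condition on $x_1$. This gives
\[
Eu_1^4\le C\big(n^{-2}E\|x\|^8+E\|x\|^4+n^{-1}d^4E\|x\|^2\big)\le Cd^2K.
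\]
The dual norm $|DG_n(\tilde f)|_{\lambda,*}$ is the norm of
\[
n^{-1/2}\sum_i\phi'(u_i/\sqrt n)x_i-(I-\Sigma)y=(\Sigma-\hat\Sigma)y+P_n[x\kappa(u)].
\]
The last term is $O_p(\omega d\sqrt K)=O_p(\eta)$ by \eqref{eq:phi} and \eqref{eq:bessel}.

For the first term, write $(\hat\Sigma-\Sigma)y=n^{-3/2}\sum_{i,j}(x_i\otimes x_i-\Sigma)x_j$. The part with $i\ne j$ is a degenerate $U$-statistic, with mean square at most $2E\|x\|^4/n\le C\eta^2$. The diagonal part is $n^{-1/2}P_n[x\|x\|^2]-\Sigma y/n$, which is $O_p(\eta)$ by \eqref{eq:bessel}. Hence $|DG_n(\tilde f)|_{\lambda,*}=o_p(1)$.

Next we show $\Delta_n(\tilde f)=o_p(1)$. The variable $E[r_{nj}\Psi_0\tilde f]=\langle E[r_{nj}x],y\rangle$ has mean square at most $\|r_{nj}\|_2^2$. Also $(\dot\Psi_j\tilde f)(W_1)=\langle\dot x_1,y\rangle$, where $\dot x_1$ is a function of $W_1$ with $\|\dot x_1\|\le d\,b(W_1)$. Separating the first summand of $y$ bounds its mean square by $2d^2E[b^2](1+B^2d^2/n)\le Cd^2$. So the second term of $\Delta_n(\tilde f)$ is $O_p(\eta)$.

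By \eqref{eq:conc} and \eqref{eq:Delta}, uniformly over $f\in\cB_M$,
\[
G_n(f)+C\Delta_n(f)\le G_n(\tilde f)+o_p(1)\big(1+|f-\tilde f|_\lambda\big)-\tfrac14|f-\tilde f|_\lambda^2\le Q_n(0)+o_p(1).
\]
This is \eqref{eq:stab}.\qed

\subsubsection{Case (ii): approximable scores}

Choose $g_n$ with $K(\|r_n\|_2^2+\lambda\alpha_n^2)\to0$. We check \eqref{eq:g}. If $\inf_h\sigma(h)/\|h\|>0$, then $\alpha_n$ is bounded. Otherwise $d=\lambda^{-1/2}$, and $\omega K\alpha_n=\eta\sqrt{\lambda K}\alpha_n\to0$.

On $\cB_M$, the first term of $\Delta_n$ is at most $M\sqrt K\|r_n\|_2\to0$. By (F1), $\|\dot\Psi f\|_n^2\le C\sigma(f)^2+O_p(n^{-1/2})\|f\|^2$ uniformly in $f$. The square of the second term is therefore at most $CK^2/n+O_p(\eta^2K/\sqrt n)$. Hence $\sup_{\cB_M}\Delta_n=o_p(1)$.\qed

\subsubsection{Cases (iii) and (iv): reduction to a Gaussian problem}

For $x\in\cH^*$ let $F(x)=\sup_f\{x(f)-\frac12|f|_\lambda^2\}$. In both cases
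\[
K\eta\le\omega\lambda^{-2}(\lambda K)^{3/2}\to0.
\]
By \eqref{eq:phi} and Lemma~\ref{lem:K},
\begin{equation}\label{eq:quad}
\sup_{f\in\cB_M}\big|G_n(f)-S_n(f)+\tfrac12|f|_\lambda^2\big|=O_p(K\eta)=o_p(1).
\end{equation}
The supremum defining $F(S_n)$ may be restricted to $|f|_\lambda\le2|S_n|_{\lambda,*}=O_p(\sqrt K)$. Thus $Q_n(0)\ge F(S_n)-o_p(1)$.

On $\cB_M$, the second term of $\Delta_n$ is $O_p(\eta\sqrt K)=o_p(1)$. The first is at most $\sqrt p\max_{j,\pm}\pm E[r_{nj}\Psi_0f]$. So \eqref{eq:stab} follows once we show, for every deterministic scalar sequence $r$ with $\|r\|_2\to0$, that
\begin{equation}\label{eq:goal}
F(S_n+\varrho)-F(S_n)=o_p(1),\qquad\text{where }\varrho(f)=E[r\Psi_0f].
\end{equation}
Note that $\|\varrho\|_*\le B\|r\|_2$. Note also that if $\|x\|_*<\lambda L/2$, the supremum defining $F(x)$ may be restricted to $\|f\|<L$.

For Gaussian noise, \eqref{eq:goal} holds with a bound free of the dimension. This is where the symmetry of the norm is used.

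\begin{lemma}\label{lem:gauss}
Let $Y$ be standard Gaussian in a Euclidean space. Let $J$ be convex and even, with values in $[0,\infty]$ and $J(0)=0$. Put $\Phi(x)=\sup_u\{\langle x,u\rangle-\frac12|u|^2-J(u)\}$. Then
\[
E\{\Phi(Y+r)-\Phi(Y)\}^2\le|r|^2+|r|^4/4.
\]
\end{lemma}

\begin{proof}
As the conjugate of an even, $1$-strongly convex function, $\Phi$ is even and convex and has a $1$-Lipschitz gradient. So $x\mapsto\Phi(x+r)-\Phi(x)$ is $|r|$-Lipschitz. By the Gaussian Poincar\'e inequality its variance is at most $|r|^2$. By symmetry its mean is $\frac12E[\Phi(Y+r)+\Phi(Y-r)-2\Phi(Y)]$, which lies in $[0,|r|^2/2]$.
\end{proof}

Below we use $\chi(u)=u^2/(1+u^2)$, which is $1$-Lipschitz and has bounded derivatives of all orders.

\subsubsection{Case (iii): arbitrary norms}

Fix $C_0\ge1$ and let $L=C_0/\lambda$. The function $F_L(x)=\sup_{h\in\cH_1}\{Lx(h)-\frac12L^2|h|^2_\lambda\}$ is $L$-Lipschitz on $\ell^\infty(\cH_1)$. Let $\mathbb G$ be the Gaussian limit of $S_n$.

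Restrict the supremum to a finite-dimensional subspace $\cH'$. Lemma~\ref{lem:gauss} then applies in the space $\Psi_0\cH'\subset L^2(P)$, with $r$ replaced by its projection and
\[
J(u)=\inf\{\tfrac\lambda2\|f\|^2:f\in\cH',\ \|f\|\le L,\ \Psi_0f=u\}.
\]
The ball $\cH_1$ is separable for the pseudometric $\sigma(h-h')+\big|\|h\|-\|h'\|\big|$, and $\mathbb G$ has continuous paths. Let $\cH'$ increase along the spans of a dense sequence. Fatou's lemma gives $E\{F_L(\mathbb G+\varrho)-F_L(\mathbb G)\}^2\le\|r\|_2^2+\|r\|_2^4/4$. Consequently,
\[
E\chi\big(F(S_n+\varrho)-F(S_n)\big)\le\|r\|_2^2+\tfrac14\|r\|_2^4+2L\beta_n+\Pr\big(\|S_n\|_*+\|\varrho\|_*\ge C_0/2\big).
\]
Letting $n\to\infty$ and then $C_0\to\infty$ proves \eqref{eq:goal}.\qed

\subsubsection{Case (iv): entropy conditions}

Put $\ell=\log n$ and
\[
L=\ell/\lambda,\qquad\delta=(L\ell)^{-2/(1-\gamma)},\qquad\Lambda=\ell^2\delta^{-2\gamma},\qquad\tau=1/(L\Lambda).
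\]
Up to powers of $\ell$, the quantity $L^3\Lambda^{5/2}$ equals $\lambda^{-(3+7\gamma)/(1-\gamma)}$. The bound on $\xi$ therefore gives
\begin{equation}\label{eq:budget}
L^3\Lambda^{5/2}=o(\sqrt n).
\end{equation}

\paragraph{Step 1: a finite dictionary.}
Take a symmetric $\delta$-net $a_1,\dots,a_N$ of $\cA$ for $\sigma$, with $\log(2N)\le C\Lambda/\ell^2$. Let $\pi a$ be a nearest net point to $a$. Put $\Sigma_{jk}=E[\Psi_0a_j\Psi_0a_k]$ and $\Gamma_{jk}=\Sigma_{jk}+\lambda$. For $x\in\R^N$ define
\[
F^N(x)=\max\Big\{x^\top w-\tfrac12w^\top\Gamma w:\ w\ge0,\ \sum_jw_j\le L\Big\}.
\]
Identify $x\in\cH^*$ with $(x(a_j))_j$. Then $F^N(x)\le F(x)$.

Conversely, let $x$ be $S_n$ or $S_n+\varrho$. W.p.a.1 only functions with $\|f\|<L$ matter in $F(x)$. Take a nearly optimal representation of such an $f$ and replace each $a$ in it by $\pi a$. This changes $x(f)-\sigma(f)^2/2$ by at most
\[
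L\sup_{a}|S_n(a-\pi a)|+L\delta\|r\|_2+BL^2\delta,
\]
which is $o_p(1)$ by (F3) and \eqref{eq:budget}. So it suffices to prove \eqref{eq:goal} for $F^N$.

For a $N(0,\Sigma)$ vector in place of $S_n$, that statement follows from Lemma~\ref{lem:gauss}, with
\[
J(u)=\inf\Big\{\tfrac\lambda2\big(\textstyle\sum_jw_j\big)^2:\ w\ge0,\ \sum_jw_j\le L,\ \sum_jw_j\Psi_0a_j=u\Big\}.
\]
This function is convex, and it is even because the net is symmetric.

\paragraph{Step 2: smoothing.}
Add a slack coordinate $w_0$, for which the entries of $x$ and $\Gamma$ are zero. Let
\[
H(x)=\max\Big\{x^\top w-\tfrac12w^\top\Gamma w-\tau\sum_{j=0}^Nw_j\log(w_j/L):\ w\ge0,\ \sum_{j=0}^Nw_j=L\Big\}.
\]
Then $0\le H-F^N\le\tau L\log(N+1)\to0$, so we may replace $F^N$ by $H$.

The maximizer $w$ is unique and positive. It solves $x-\Gamma w-\tau\log w=\mu\mathbf 1$ for a scalar $\mu$, and it is smooth in $x$ by the implicit function theorem. Denote derivatives in a direction $y$ by dots or by $\partial_y$. Then
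\begin{equation}\label{eq:foc}
y-\Gamma\dot w-\tau\dot w/w=\dot\mu\mathbf1,\qquad\sum_j\dot w_j=0.
\end{equation}
We have $\partial_yH=y^\top w$. Multiplying \eqref{eq:foc} by $\dot w$ gives the first identity below. Multiplying its derivative by $\dot w$, and \eqref{eq:foc} itself by $\ddot w$, gives the second:
\[
\partial_y^2H=y^\top\dot w=\dot w^\top\Gamma\dot w+\tau\sum_j\frac{\dot w_j^2}{w_j},\qquad
\partial_y^3H=y^\top\ddot w=\tau\sum_j\frac{\dot w_j^3}{w_j^2}.
\]
By Cauchy--Schwarz, $y^\top\dot w\le|y|_\infty(L\,\partial_y^2H/\tau)^{1/2}$. Since $\Gamma$ is positive semidefinite with bounded diagonal, $|\Gamma\dot w|_\infty\le C(\partial_y^2H)^{1/2}$. By \eqref{eq:foc}, $\dot\mu$ is the average of $y-\Gamma\dot w$ with weights $w/L$, so $\tau|\dot w/w|_\infty\le2|y-\Gamma\dot w|_\infty$. Together these give
\begin{equation}\label{eq:der}
|\partial_yH|\le L|y|_\infty,\qquad
0\le\partial_y^2H\le L^2\Lambda|y|_\infty^2,\qquad
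|\partial_y^3H|\le CL^2\Lambda^{3/2}|y|_\infty\,\partial_y^2H.
\end{equation}

\paragraph{Step 3: replacement.}
Let $V(x)=\chi(H(x+\varrho)-H(x))$ and $Y_i=((\Psi_0a_j)(W_i))_j$. Let $Y_i'\sim N(0,\Sigma)$ be independent of each other and of the data, and put
\[
T_i=n^{-1/2}\Big(\sum_{k<i}Y_k+\sum_{k>i}Y_k'\Big).
\]
The first two moments of $Y_i$ and $Y_i'$ agree. Telescoping and Taylor's theorem give
\begin{equation}\label{eq:lind}
|EV(S_n)-EV(Y_1')|\le n^{-3/2}\sum_{i=1}^n\sum_{y\in\{Y_i,Y_i'\}}E\sup_{0\le c\le1}\big|\partial_y^3V(T_i+cy/\sqrt n)\big|.
\end{equation}
For large $n$, the event $|y|_\infty>\sqrt\Lambda$ is empty for $Y_i$. For $Y_i'$ its probability is at most $2Ne^{-\Lambda/(2B^2)}$, which is smaller than any power of $1/n$. Since $|\partial_y^3V|\le n^C|y|_\infty^3$ by \eqref{eq:der}, this event contributes $o(1)$.

Now let $|y|_\infty\le\sqrt\Lambda$. By the last bound in \eqref{eq:der}, Gr\"onwall's inequality and \eqref{eq:budget}, $\partial_y^2H$ grows by at most a factor $2$ along each segment in \eqref{eq:lind}. By the chain rule, the supremum there is at most
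\[
CL^3\Lambda^{5/2}+CL^2\Lambda^2\{\partial_y^2H(T_i)+\partial_y^2H(T_i+\varrho)\}.
\]
For $i<n$, the sum $T_i$ contains an independent part $T_i'\sim N(0,c_i\Sigma)$, with $c_i=1-i/n$. Gaussian integration by parts and $|\nabla H|_1\le L$ give
\[
E\,\partial_y^2H(T_i)=E\tr\{\Sigma\nabla^2H(T_i)\}=c_i^{-1}E[T_i'^\top\nabla H(T_i)]\le c_i^{-1}L\,E|T_i'|_\infty\le CL\sqrt{\Lambda/c_i}.
\]
The same holds at $T_i+\varrho$. For $i=n$ the trace term is at most $B^2L^2\Lambda$, by \eqref{eq:der} with $y=Y_n$. Since $\sum_{i<n}c_i^{-1/2}\le2n$, the right side of \eqref{eq:lind} is at most $CL^3\Lambda^{5/2}/\sqrt n+o(1)\to0$.

By Steps 1 and 2, $EV(Y_1')\to0$. Hence $EV(S_n)\to0$, which proves \eqref{eq:goal} and completes the proof of Theorem~\ref{th:main}.\qed

\subsection{Conditional Moment Restrictions}

\paragraph{Proof of Theorem~\ref{th:cmr}}
Conditions b) and c) pass from $\psi$ to $\Psi$ because $\sup|h|\le C\|h\|$. If $E[\Psi_\theta h]=0$ for all $h$, then $E[\psi(X;\theta)\mid Z]$ is orthogonal to a dense set and vanishes. This gives a).

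Since $\psi$ is bounded and $\cH$ is dense, the closure in f) contains $\psi(X;\theta_0)^\top h(Z)$ for every bounded measurable $h$. It therefore contains each component of $s\,1\{|V_0^{-1}D|\le k\}$. These converge to $s$ in $L^2$, because $E|s|^2=\tr\cI<\infty$. Conditioning on $Z$ gives $E[s\Psi_0h]=E[D^\top h]=E[\dot\Psi h]$.\qed

\paragraph{Proof of Corollary~\ref{cor:ker}}
By case (i) it suffices that $K=o(n\lambda)$. For $\xi\le1/2$ this follows from $\lambda K\to0$. Further, $K=1+\tr\{\Omega_0(\Omega_0+\lambda)^{-1}\}$ and $\sigma(h)^2\le CE|h(Z)|^2$. Eigenvalues $O(j^{-a})$ thus give $K=O(\lambda^{-1/a})$, and the condition becomes $\xi(1+1/a)<1$. For a Gaussian kernel on a bounded set, the eigenvalues are $O(\exp(-cj^{1/q}))$ for every $P_Z$ \citep{Belkin}, so $a$ is arbitrary.\qed

\paragraph{Proof of Corollary~\ref{cor:other}}
All three spaces are dense in $L^2(P_Z;\R^m)$, and their norms dominate a multiple of the supremum norm. The H\"older ball has supremum norm entropy $O(\delta^{-q/\alpha})$ \citep[Theorem~2.7.1]{VW}, so $\gamma=q/(2\alpha)$.

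For rectangles and for Lipschitz parametric families, the products with a fixed square integrable function have polynomial bracketing numbers. So every $\gamma>0$ is admissible. In all three cases (F1) gives e), since $\cH_1\subset2\operatorname{conv}\cA$. Case (iv) yields the stated ranges.

Under the additional hypotheses, $e_n=O(\lambda)$ and $\|\dot\Psi h\|_2^2\le CE|h(Z)|^2\le C\sigma(h)^2$. Since $\lambda K\to0$, case (ii) applies.

It remains to justify the statement on finite width. The weight decay is at least $\sum_k|b_k||c_k|\ge\|h\|$. Conversely, given $h=\sum_kw_ka_k$, minimize $\sum_kw_k$ over $w\ge0$ while keeping the $n$ values $(\Psi_\theta h)(W_i)$ fixed. A basic optimal solution has at most $n$ non-zero weights. Scaling both layers of unit $k$ by $\sqrt{w_k}$ makes the weight decay equal to $\sum_kw_k$.\qed

\subsection{Proof of Theorem~\ref{th:neg}}

In both parts $\Theta=[-1,1]$ and $\theta_0=0$. The functional is bounded and affine in $\theta$, so $\omega=n^{-1/2}$. The norm is equivalent to a Hilbert norm, so e) holds.

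\paragraph{Part (a)}
Choose $n_k\uparrow\infty$ with $\sqrt{n_k}/(1+n_k\lambda_{n_k})\ge4^k$. Let $J$ be integer valued, with mass $2^{-k}$ spread uniformly over the $k$th of a sequence of disjoint blocks of sizes $n_k^3$. Let $U$ and $\epsilon$ be uniform random signs, with $U,\epsilon,J$ independent. On $\cH=\R\oplus\ell^2$ take
\[
\Psi(W;\theta)=(U-\theta,\ y),\qquad y=1\{U=1\}\,\epsilon\,\mathbf e_J,
\]
where the $\mathbf e_j$ are the unit vectors. Assumption~\ref{as} holds with $s=-U$.

The centered sample covariance $\hat C$ of $\Psi$ does not depend on $\theta$. With $\bar\Psi=P_n\Psi_\theta$, the Sherman--Morrison formula gives $2R_\lambda(\theta)=u/(1+u)$, where $u=\langle\bar\Psi,(\hat C+\lambda)^{-1}\bar\Psi\rangle$. The minimizer over $\R$ is $\bar U-\hat C_{Uy}(\hat C_{yy}+\lambda)^{-1}\bar y$. This is the unpenalized intercept in the ridge regression of $U$ on $y$.

Let $\Gamma$ be the Gram matrix of the $y_i$, and put $\Pi=\Gamma(\Gamma+n\lambda)^{-1}$ and $\mathbf U=(U_i)_i$. Profiling out the slope shows that the intercept minimizes $(\mathbf U-\theta\mathbf1)^\top(I-\Pi)(\mathbf U-\theta\mathbf1)$. The rows and columns of $\Pi$ with $U_i=-1$ vanish, so $\Pi\mathbf U=\Pi\mathbf1$. Hence
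\[
\hat\theta=\frac{\sum_iU_i-T}{n-T},\qquad T=\mathbf1^\top\Pi\mathbf1.
\]
This value lies in $\Theta$, because $0\le T\le\#\{i:U_i=1\}$.

At $n=n_k$, w.p.a.1 at least $2^{-k-2}n$ observations have $U_i=1$ and $J_i$ in block $k$, and these $J_i$ are distinct. Each contributes $1/(1+n\lambda)$ to $T$, and the rest of $\Pi$ contributes a non-negative amount. So $T/\sqrt n\ge2^{k-2}$, and $\sqrt n\hat\theta\to-\infty$ in probability.\qed

\paragraph{Part (b)}
Define the constants recursively. Let $c_k=2^{-k}\min(1,b_1,\dots,b_{k-1})$ and $M_k=1+\sum_{j<k}(N_j+1)$. Choose $n_k>n_{k-1}$ so large that $b_k=\lambda_{n_k}^{1/2}$ satisfies
\[
b_k\le2^{-k},\qquad c_k^2/b_k\ge k\sqrt{M_k},
\]
and put $N_k=n_k^3$. Let $\cH$ be the $\ell^2$-sum of the blocks $\R\times\R^{N_k}$, with $\|h\|^2=\sum_k\nu(\alpha_k,\beta_k)^2$ and
\[
\nu(\alpha,\beta)^2=\alpha^2+|\beta|^2+(|\beta_+|+\alpha)_+^2+(|\beta_-|-\alpha)_+^2.
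\]
Here $\beta_\pm$ are the coordinatewise positive and negative parts. The function $\nu$ is convex, even and positively homogeneous. It lies between $1$ and $\sqrt3$ times the Euclidean norm.

Let the $\epsilon_k$ be uniform signs and $J_k$ be uniform on $\{1,\dots,N_k\}$, all independent. Write $\bar\beta_k$ for the mean of the coordinates of $\beta_k$, and set
\[
\Psi(W;\theta)(h)=\sum_k\big\{b_k(\epsilon_k+\theta c_k)\alpha_k+c_k(\beta_k(J_k)-\bar\beta_k)\big\}.
\]
Assumption~\ref{as} holds with $s=\sum_kc_k\epsilon_k$. Since $\lambda\ge n^{-1/4}$, both \eqref{eq:rate} and \eqref{eq:quad} hold.

The derivative $\dot\Psi f=\sum_kb_kc_k\alpha_k$ is non-random. Expanding the square gives $G_n(t,f)=G_n(f)+t\dot\Psi f+O_p(K/n)$ for $f\in\cB_M$ and bounded $t$. By Lemma~\ref{lem:loc} and \eqref{eq:quad},
\begin{equation}\label{eq:QF}
Q_n(t)=F(S_n+t\dot\Psi)+o_p(1)\quad\text{uniformly for bounded }t.
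\end{equation}
The problem defining $F(S_n+t\dot\Psi)$ is strongly concave and separates over the blocks. If $f_t$ is its maximizer, its derivative in $t$ is $\dot\Psi f_t$. We evaluate this derivative at $n=n_k$, uniformly for bounded $t$.

\emph{Blocks $j>k$.} These contribute at most $(\sum_{j>k}c_j^2)^{1/2}\sigma(f_t)\le\sqrt\lambda\,O_p(\sqrt K)=o_p(1)$.

\emph{Blocks $j<k$.} Let $f'$ be the part of $f_t$ in these blocks. Their total dimension is less than $M_k$, so
\[
\tfrac12\sigma(f')^2\le(S_n+t\dot\Psi)(f')\le O_p(\sqrt{M_k})\,\sigma(f').
\]
Their contribution is at most $\|s\|_2\,\sigma(f')=O_p(\sqrt{M_k})$.

\emph{Block $k$.} Substitute $(\alpha_k,\beta_k)=(c_k/\lambda)(\alpha,\beta)$ and divide the objective by $c_k^2/\lambda$. Let $\bar\epsilon_k$ be the sample mean of $\epsilon_k$, and let $y=n^{-1/2}\sum_i(\mathbf e_{J_{ki}}-\mathbf1/N_k)$. The objective becomes
\[
\frac{b_k}{c_k}(\sqrt n\,\bar\epsilon_k+tc_k)\alpha+y^\top\beta-\frac{\alpha^2}2-\frac{c_k^2}{2\lambda}\operatorname{Var}\beta(J_k)-\frac12\nu(\alpha,\beta)^2.
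\]
Here $b_k/c_k\to0$, and $\operatorname{Var}\beta(J_k)\le|\beta|^2/N_k$ with $\lambda N_k\to\infty$. W.p.a.1 the $J_{ki}$ are distinct, and then $y$ is within $1/n$ of a unit vector $y_0\ge0$. On bounded sets the objective is therefore uniformly within $o_p(1)$ of
\[
y_0^\top\beta-\tfrac12\alpha^2-\tfrac12\nu(\alpha,\beta)^2.
\]
Replacing $\beta$ by $|\beta_+|y_0$ does not decrease this function. For $\beta=vy_0$ with $\alpha<0<v+\alpha$, the stationarity conditions are $4\alpha+v=0$ and $2v+\alpha=1$. So the maximizer is $\alpha=-1/7$, $v=4/7$. Both objectives are $1$-strongly concave with bounded maximizers, so the actual maximizer has $\alpha=-1/7+o_p(1)$. Block $k$ thus contributes $(c_k^2/b_k)(-1/7+o_p(1))$.

Since $c_k^2/b_k\ge k\sqrt{M_k}$, block $k$ dominates. Hence $\dot\Psi f_t\to-\infty$ in probability, uniformly for bounded $t$. By \eqref{eq:QF}, for every $T$ we have $Q_n(T+1)<\inf_{|t|\le T}Q_n(t)-1$ w.p.a.1 along $n_k$. Therefore $\sqrt n|\hat\theta|\to\infty$ in probability along $n_k$.\qed

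\end{document}
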